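\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\br}{\mathbf{r}}
\DeclareMathOperator{\tr}{tr}

\title{A Fourth-Root Law for the Penalty in Off-Policy Temporal Difference Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Off-policy Temporal Difference (TD) learning with linear features can diverge. Diddigi, Kamanchi and Bhatnagar restore convergence with a penalty $\eta$ satisfying $1+\eta\ge\gamma\kappa$, where $\gamma$ is the discount factor and $\kappa$ is a mismatch coefficient no larger than the largest importance sampling ratio. They ask for a tight bound. For the worst features, the right order is $\gamma\sqrt{\kappa}$. In this work, we determine how much further the penalty can be lowered for typical features. With $d\ge\delta\sqrt\kappa$ independent Gaussian features, the value of $1+\eta$ needed to converge with probability $1-\delta$ on every finite problem is $\gamma\min\{\kappa^{1/2},\kappa^{1/4}\delta^{-1/2}\}$, up to a power of $\log(d\kappa/\delta)$. The lower bound holds on a variant of Baird's example. The upper bound is non-asymptotic and does not depend on the number of states. We also show that the usual argument through positive definiteness cannot improve on $\sqrt\kappa$, even for Gaussian features.
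\end{abstract}

\section{Introduction}
In off-policy prediction, a learner estimates the value function of a target policy while following a different behavior policy. Linear TD learning converges when the two policies agree \cite{tvr}, but it can diverge when they do not \cite{baird,sb}. Gradient and emphatic methods \cite{gtd,etd} avoid this by maintaining extra variables. Diddigi, Kamanchi and Bhatnagar \cite{dkb} proposed a simpler repair, which multiplies the current prediction in the TD error by $1+\eta$. The price is bias, since the resulting algorithm solves a problem with discount factor $\gamma/(1+\eta)$. One therefore wants the smallest penalty that gives convergence. The analysis in \cite{dkb} shows that $1+\eta\ge\gamma\kappa$ is enough, with $\kappa$ as in \eqref{kappa} below, and leaves a tight bound open.

We first review what is known. The argument of \cite{tvr} based on Jensen's inequality improves $\kappa$ to $\sqrt\kappa$. This is a form of the low distribution shift condition of \cite{wfk,perdomo}, and it is the best bound in terms of $\kappa$ that we know of. In \cite{overmars}, a condition on the discount factor is derived for reversible chains. These guarantees hold for all features at once, so they are governed by the worst features. Stability for a given choice of features is a spectral property \cite{ghosh,perdomo}, and in \cite{manek} specially constructed examples show that regularization can fail. Random features have been studied for the error of least-squares TD \cite{lstdrp,brellmann}. In \cite[Appendix C]{schmitt}, it is conjectured that instability is unlikely when the problem and the features are both random and the features are few.

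Our work keeps the problem arbitrary and draws only the features at random. One might expect that the penalty then becomes unnecessary, or else that the worst-case penalty is still required. The answer lies strictly between the two. We make the following contributions.
\begin{itemize}
\item We construct problems on which, with probability greater than $\delta$ over Gaussian features, the algorithm is unstable unless $1+\eta$ has order at least $\gamma\min\{\kappa^{1/2},\kappa^{1/4}\delta^{-1/2}\}$.
\item We prove that this penalty, multiplied by a polylogarithmic factor, suffices on every finite problem. Thus the exponents of both $\kappa$ and $\delta$ are exact.
\item We show that the matrix analyzed in \cite{dkb} need not become positive definite until $1+\eta$ has order $\sqrt\kappa$. A different method of proof is therefore necessary.
\end{itemize}
Section II fixes the notation and Section III states the result. Section IV proves the upper bound and Section V proves the lower bounds. Section VI concludes.

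\section{Background and Preliminaries}
Consider a finite Markov Decision Process (MDP) with $n$ states and discount factor $\gamma\in(0,1)$. Let $P$ be the transition matrix of the target policy $\pi$. The behavior policy $\mu$ gives positive probability to every action that $\pi$ uses. We assume that it induces an irreducible aperiodic chain, with stationary distribution $\nu$. Put $D=\mathrm{diag}(\nu)$ and
\begin{align}\label{kappa}
\kappa=\max_j\frac{(\nu^TP)_j}{\nu_j}.
\end{align}
Then $\kappa\ge1$. Also $\kappa$ is at most the largest importance sampling ratio $\rho_{\max}$, because $P\le\rho_{\max}P_\mu$ entrywise.

State $i$ has a feature vector $\phi_i\in\R^d$, and $\Phi$ is the $n\times d$ matrix with rows $\phi_i^T$, where $d\le n$. Along a trajectory with states $i_t$, rewards $r_t$ and importance sampling ratios $\rho_t$, the algorithm of \cite{dkb} is
\begin{align}\label{alg}
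\theta_{t+1}=\theta_t+\alpha_t\rho_t\big(r_t+\gamma\phi_{i_{t+1}}^T\theta_t-(1+\eta)\phi_{i_t}^T\theta_t\big)\phi_{i_t},\qquad\eta\ge0.
\end{align}
The step sizes are deterministic and non-increasing, with $\sum\alpha_t=\infty$ and $\sum\alpha_t^2<\infty$. The update has the form $\theta_{t+1}=\theta_t+\alpha_t(b_t-A_t\theta_t)$, and the stationary mean of $A_t$ is
\begin{align*}
A=(1+\eta)\,\Phi^TD(I-zP)\Phi,\qquad z=\frac{\gamma}{1+\eta}.
\end{align*}

\begin{definition}
The matrix $A$ is stable if all its eigenvalues have positive real part. It is positive definite if $y^TAy>0$ for all real $y\ne0$. The features are Gaussian if the entries of $\Phi$ are independent standard normal variables, drawn after the MDP and the policies are fixed.
\end{definition}

Positive definiteness implies stability. The next two lemmas are standard.

\begin{lemma}\label{link}
If $A$ is stable, then \eqref{alg} converges almost surely. If $A$ has an eigenvalue with negative real part and the matrices $I-\alpha_tA_t$ are invertible, then for Lebesgue-almost every $\theta_0$ the iterates are almost surely unbounded.
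\end{lemma}
\begin{proof}
For stable $A$, Lyapunov's theorem gives $H\succ0$ with $HA+A^TH\succ0$. In the variable $H^{1/2}\theta$ the mean matrix is positive definite, so \cite[Theorem 2]{tvr} applies as in \cite{dkb}.

For the second claim, $\sum\alpha_t(A_t-A)$ converges almost surely, by the Poisson equation for a finite chain. Cut time into consecutive windows whose step sizes sum to $T+o(1)$. By summation by parts and Gronwall's inequality, the product of the matrices $I-\alpha_tA_t$ over a window tends to $e^{-TA}$. Write $y=y_++y_-$, where $y_+$ is the spectral component for the eigenvalues with negative real part. For large $T$, every matrix close to $e^{-TA}$ preserves the cone $\|y_-\|\le\|y_+\|$ and at least doubles $\|y_+\|$ on it. Hence the full products are unbounded, and the initial points with bounded iterates lie in a proper affine subspace. Fubini's theorem completes the proof.
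\end{proof}

For each $\eta$, the invertibility assumption holds for almost every $\Phi$, since it excludes the zero sets of countably many nonzero polynomials.

\begin{lemma}\label{sqrt}
If $\Phi$ has rank $d$ and $1+\eta>\gamma\sqrt\kappa$, then $A$ is positive definite.
\end{lemma}
\begin{proof}
By Jensen's inequality, $\sum_i\nu_i(PV)_i^2\le\kappa\sum_j\nu_jV_j^2$. Hence $V^TDPV\le\sqrt\kappa\,V^TDV$ for all $V\in\R^n$.
\end{proof}

\section{The Proposed Penalty}
For $0<\delta\le1/4$, define
\begin{align*}
\Psi(\kappa,\delta)=\min\big\{\kappa^{1/2},\ \kappa^{1/4}\delta^{-1/2}\big\},\qquad L=\big\lceil C_0\log(d\kappa/\delta)\big\rceil .
\end{align*}

\begin{theorem}\label{main}
There are absolute constants $C_0,c_0>0$ such that the following hold for $d$ Gaussian features and $0<\delta\le1/4$.
\begin{itemize}
\item[(a)] For every finite MDP and pair of policies, with probability at least $1-\delta$, the matrix $A$ is stable for all $\eta\ge0$ with
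\[1+\eta\ge L^{40}\,\gamma\,\Psi(\kappa,\delta).\]
\item[(b)] For every $\kappa>1$ and $d\ge\delta\sqrt\kappa$, there is a problem with $d+1$ states, two actions and mismatch coefficient $\kappa=\rho_{\max}$ on which, with probability greater than $\delta$, the matrix $A$ has a negative eigenvalue for all $\eta\ge0$ with
\[1+\eta\le c_0\,\gamma\,\Psi(\kappa,\delta).\]
\item[(c)] There are problems with $\kappa=d^2+1$ on which $\Prob(A\text{ is positive definite})\to0$ as $d\to\infty$, whenever $\gamma$ is fixed and $1+\eta=o(\sqrt\kappa)$.
\end{itemize}
\end{theorem}

\begin{remark}
At a fixed confidence level, the exponent of $\kappa$ is $1/4$, compared with $1$ in \cite{dkb} and $1/2$ in Lemma~\ref{sqrt}. The worst-case penalty returns when the failure probability must be as small as $\kappa^{-1/2}$.
\end{remark}

\begin{remark}
In (a), $\kappa$ may be replaced by $\rho_{\max}$. The penalty can then be computed from the inputs of the algorithm, with no knowledge of the transition probabilities.
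\end{remark}

\section{Convergence Analysis}
The proof of (a) is guided by a result of Haagerup and Larsen \cite{hl}: the spectral radius of a product of two free centered operators is the product of their $L^2$ norms. Operator norms give $\sqrt\kappa$ in our problem, whereas $L^2$ norms give $\kappa^{1/4}$. Our matrices are not free, and many states may have very different probabilities, so we prove a finite-dimensional substitute. The idea of excluding eigenvalues through moments of a determinant comes from \cite{bcg}; see also \cite{mr}. Integration over a compact group is used to bound a spectral radius in \cite{bg}. Our centering step is a finite version of subordination in free probability \cite{biane}.

We use the following published result. For a perfect matching $\mathfrak m$ of $2m$ positions, let $e_{\mathfrak m}\in(\R^{n'})^{\otimes2m}$ have entry $1$ when all matched indices agree, and $0$ otherwise.

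\begin{theorem}[\cite{cm,zj}]\label{gram}
For $O$ uniform on the orthogonal group of $\R^{n'}$, the matrix $\E\,O^{\otimes2m}$ is the orthogonal projection onto the span of the $e_{\mathfrak m}$. The eigenvalues of the Gram matrix of these vectors are $\prod_{(i,j)\in\lambda}(n'+2j-i-1)$, where $\lambda$ runs over Young diagrams with $m$ boxes and $(i,j)$ denotes row and column.
\end{theorem}

A nonzero eigenvalue comes from a diagram with at most $n'$ rows. A column of height $h$ then contributes at least $n'(n'-1)\cdots(n'-h+1)\ge(n'/e)^h$. Therefore
\begin{align}\label{proj}
\E\,O^{\otimes2m}\preceq(e/n')^m\sum_{\mathfrak m}e_{\mathfrak m}e_{\mathfrak m}^T,
\end{align}
and the sum has $(2m-1)!!\le m^m$ terms.

Below, $C$ denotes absolute constants that do not depend on $C_0$. We take $C_0$ large, so that $L$ is large and $d\kappa/\delta\le e^{L/C_0}$. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_\infty$ for the largest absolute row sum.

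Let $\epsilon=L^{-6}$. Round each $\nu_i$ down to an integer power $\bar\nu_i$ of $1+\epsilon$, and order the states so that $\bar\nu_1\ge\bar\nu_2\ge\cdots$. States with equal rounded values form a \emph{level}. Level $a$ has $n_a$ states, common value $m_a$ and coordinate projection $E_a$, where $m_1>m_2>\cdots$. For a complex $n\times n$ matrix $M$ with blocks $M_{ab}$, put
\[\cE M=\sum_a\frac{\tr M_{aa}}{n_a}E_a .\]
We call $M$ \emph{centered} if $\cE M=0$. From now on, $O$ is block diagonal with independent uniform orthogonal blocks $O_a$, one for each level.

We prove three lemmas before the theorem. A set of states has \emph{type} $\bp=(p_a)$ if it has $p_a$ states in level $a$. Suppose $\sum p_a=\sum q_a=k$. Let $M[\bp,\bq]$ be the tensor with $p_a$ row indices and $q_a$ column indices ranging over level $a$, for each $a$, whose entries are the corresponding $k\times k$ minors of $M$ divided by $\prod_a\sqrt{p_a!\,q_a!}$.

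\begin{lemma}\label{contract}
Let $M$ be centered, and let $\|E_aM\|_F^2$ and $\|ME_a\|_F^2$ be at most $\varrho_a>0$. Contract any number of pairs of indices of $M[\bp,\bq]$, each pair within one level. The resulting tensor has Euclidean norm at most
\[e^k\prod_a\varrho_a^{(p_a+q_a)/4}(p_a!\,q_a!)^{-1/4}.\]
\end{lemma}
\begin{proof}
Contracting two row indices, or two column indices, gives zero by antisymmetry. So suppose that $j_a$ row indices are contracted with column indices in level $a$, and let $l=k-\sum j_a$. The squared norm equals $\prod_a\binom{p_a}{j_a}^{-1}\binom{q_a}{j_a}^{-1}\le1$ times
\begin{align}\label{partial}
\sum_{U,V}\Big|\sum_K\det M_{(K,U),(K,V)}\Big|^2 .
\end{align}
Here $K,U,V$ have types $\bj,\bp-\bj,\bq-\bj$, and $(K,U)$ lists $K$ followed by $U$.

Let $W=\sum w_aE_a$. The inner sum in \eqref{partial} is the coefficient of $\prod w_a^{j_a}$ in
\[\det\begin{pmatrix}I+WM&WM_{\cdot,V}\\ M_{U,\cdot}&M_{U,V}\end{pmatrix}=\det(I+WM)\,\det\big(M(I+WM)^{-1}\big)_{U,V}.\]
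By the Cauchy--Binet formula, the array of these determinants, with $U$ of type $\bp-\bj$ and $V$ any $l$-set, is a product of two matrices.

The first consists of the minors of $M$ with row sets $U$. By Hadamard's inequality, its squared Frobenius norm is
\[\sum_U\det(MM^*)_{U,U}\le\prod_a\frac{\varrho_a^{p_a-j_a}}{(p_a-j_a)!}.\]
The second is $\det(I+WM)$ times the $l$-th exterior power of $(I+WM)^{-1}$. Its operator norm is the product of the $n-l$ largest singular values of $I+WM$. Since $\log x\le(x^2-1)/2$ and $\tr WM=0$, this norm is at most $\exp\big((\|WM\|_F^2+l)/2\big)$. When $|w_a|^2=p_a/\varrho_a$, it is at most $e^k$. The bound on the array extends by continuity to singular $I+WM$.

Cauchy's estimate now bounds \eqref{partial} by
\[e^{2k}\prod_a\frac{\varrho_a^{p_a}}{(p_a-j_a)!\,p_a^{j_a}}\le e^{2k}\prod_a\frac{\varrho_a^{p_a}}{p_a!}.\]
Transposition gives the same bound with $\bq$ in place of $\bp$. The geometric mean of the two bounds proves the lemma.
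\end{proof}

\begin{lemma}\label{haar}
Let $N$ and $G$ be fixed centered matrices, and let $\|E_aN\|_F^2$ and $\|NE_a\|_F^2$ be at most $n_av_a$, where $v_a>0$. Put
\[g_{ab}=\Big(\frac{v_av_b}{n_an_b}\Big)^{1/4}\|G_{ab}\|_F,\qquad F=\det(I-ONO^TG).\]
There is an absolute constant $c>0$ such that, if $\sum_ag_{aa}^2\le cL^{-4}$ and $\sum_{a\ne b}\sqrt{g_{ab}}\le cL^{-2}$, then $\E|F-1|^{2L}\le2\cdot4^{-2L}$.
\end{lemma}
\begin{proof}
By the Cauchy--Binet formula, $F=\sum_{\bp,\bq}(-1)^kf_{\bp\bq}$, where $f_{\bp\bq}$ is the bilinear pairing of $(ONO^T)[\bp,\bq]$ with $G^T[\bp,\bq]$. The first tensor is obtained from $N[\bp,\bq]$ by applying $O_a$ to each index in level $a$. Write $k_a=p_a+q_a$, so that $\sum k_a=2k$.

\emph{Step 1: one term.} In this step only, replace the hypotheses on $g$ by $\sum_bg_{ab}^2\le2$ and $\sum_bg_{ba}^2\le2$ for all $a$. Let $x$ and $y$ be the largest norms of a partial contraction of $N[\bp,\bq]$ and of $G^T[\bp,\bq]$, respectively. Apply Lemma~\ref{contract} to $N$ and to $\Gamma G^T\Gamma$, where $\Gamma=\sum(v_a/n_a)^{1/4}E_a$. The factors $v_a$ cancel, and we obtain
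\begin{align}\label{xy}
xy\le(\sqrt2e^2)^k\prod_a\frac{n_a^{k_a/2}}{\sqrt{p_a!\,q_a!}}.
\end{align}
Let $\mathbf x$ be the tensor product of $L$ copies of $N[\bp,\bq]$ and $L$ conjugate copies. Define $\mathbf y$ in the same way from $G^T[\bp,\bq]$. Then
\[\E|f_{\bp\bq}|^{2L}\le\|\cP\mathbf x\|\,\|\cP\mathbf y\|,\qquad\cP=\bigotimes_a\E\,O_a^{\otimes2Lk_a}.\]
Contract $\mathbf x$ along a perfect matching in each level, starting with the pairs inside individual copies. Each copy then has norm at most $x$. Merging the copies one at a time and using the Cauchy--Schwarz inequality bounds the result by $x^{2L}$. The same applies to $\mathbf y$. Hence \eqref{proj} gives
\[\E|f_{\bp\bq}|^{2L}\le(xy)^{2L}\prod_a(eLk_a/n_a)^{Lk_a}.\]
Since $k_a^{k_a}\le(2e)^{k_a}p_a!\,q_a!$, it follows from \eqref{xy} that
\begin{align}\label{single}
\big(\E|f_{\bp\bq}|^{2L}\big)^{1/(2L)}\le(C_1L)^k,\qquad C_1=2\sqrt2e^4.
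\end{align}

\emph{Step 2: separating the blocks.} Return to the stated hypotheses. Write $F=\sum_\br F_\br$, where $F_\br$ is homogeneous of degree $r_{ab}$ in each block $G_{ab}$. Each $F_\br$ occurs in just one $f_{\bp\bq}$. Divide each nonzero diagonal block by $g_{aa}$ and each nonzero off-diagonal block by $\sqrt{g_{ab}}$, and multiply the blocks by arbitrary complex phases. The resulting matrix is centered and satisfies the assumption of Step 1. Extracting a Fourier coefficient in the phases, we obtain from \eqref{single} that
\[\big(\E|F_\br|^{2L}\big)^{1/(2L)}\le\prod_{a,b}\vartheta_{ab}^{r_{ab}},\qquad\vartheta_{aa}=C_1Lg_{aa},\quad\vartheta_{ab}=C_1L\sqrt{g_{ab}}\ \ (a\ne b).\]

\emph{Step 3: summing.} Expand $|F-1|^{2L}$ into products of $2L$ factors $F_\br$ or $\overline{F_\br}$, each with $\br\ne0$. Let $R_{ab}$ be the total degree of a product in block $(a,b)$, and let $|R|=\sum R_{ab}\ge2L$. At most $(2L)^{|R|}$ products share the same $R$. Call level $a$ untouched if $R_{ab}=R_{ba}=0$ for all $b\ne a$.

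Note that $F=\det(I-NO^TGO)$. If $a$ is untouched and $R_{aa}=1$, the product depends on $O_a$ only through a linear function of $O_a^TG_{aa}O_a$ or its conjugate. This matrix has mean zero, so the product has mean zero. H\"older's inequality for the remaining products gives
\[\E|F-1|^{2L}\le4^{-2L}\sum_R\prod_{a,b}\omega_{ab}^{R_{ab}},\qquad\omega_{ab}=8L\vartheta_{ab},\]
where $R_{aa}\ne1$ at untouched levels. For small $c$, summing over $R_{aa}$ gives at most $1+2\omega_{aa}^2$ at an untouched level and at most $2$ at any other. Each unit of off-diagonal degree touches two levels. So the sum is at most $\prod_a(1+2\omega_{aa}^2)\prod_{a\ne b}(1-4\omega_{ab})^{-1}$, which is at most $2$ for small $c$.
\end{proof}

We now bring in the features. Let $\bar D=\mathrm{diag}(\bar\nu)$ and
\[X=\bar D^{1/2}\Phi,\qquad\Sigma=X^TX,\qquad\Pi_s=X(sI+\Sigma)^{-1}X^T.\]
Almost surely $\Sigma\succ0$. For $O$ independent of $\Phi$, the matrix $O\Phi$ has the law of $\Phi$. This substitution preserves $\Sigma$ and changes $\Pi_s$ to $O\Pi_sO^T$. For $u>0$, let $\ell_a(u)\in(0,1)$ be the average diagonal entry of $\Pi_u$ in level $a$. The next lemma shows that $\ell_a(u)$ is close to $0$ or $1$ unless $m_a$ is close to a single critical value.

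\begin{lemma}\label{lev}
Let $T=L^{10}/\delta$. With probability at least $1-\delta/2$, for every $u>0$ there is $\tau>0$ such that, for all $a$,
\[\min\{\ell_a(u),1-\ell_a(u)\}\le T\,w_a^{1-1/L},\qquad w_a=\min\{m_a/\tau,\ \tau/m_a\}.\]
\end{lemma}
\begin{proof}
Put $\sigma=\tr(uI+\Sigma)^{-1}$ and $x_a=m_a\sigma$. Both depend on $u$, and $\tr\Pi_u=d-u\sigma$.

\emph{Step 1: one state.} For a state $i$ in level $a$, let $B=(uI+\Sigma-m_a\phi_i\phi_i^T)^{-1}$, $y=\phi_i^TB\phi_i$ and $\zeta=y/\tr B$. The Sherman--Morrison formula and the inequality $\|B\phi_i\|^2\le y\tr B$ give
\[(\Pi_u)_{ii}=\frac{m_ay}{1+m_ay},\qquad\frac{\tr B}{1+m_ay}\le\sigma\le\tr B.\]
Therefore
\begin{align}\label{one}
(\Pi_u)_{ii}\le x_a\zeta,\qquad x_a\big(1-(\Pi_u)_{ii}\big)\le1/\zeta.
\end{align}
Let $1/u\ge\beta_1\ge\cdots\ge\beta_d$ be the eigenvalues of $B$, and put $\beta_{d+1}=0$. An ordered eigenbasis can be chosen independently of $\phi_i$ and $u$. The coordinates $\xi_l$ of $\phi_i$ in this basis are independent standard normals. With $\chi_k=(\xi_1^2+\cdots+\xi_k^2)/k$, summation by parts gives the convex combination
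\[\zeta=\sum_k\frac{k(\beta_k-\beta_{k+1})}{\tr B}\chi_k.\]
The indices $k<L$ carry weight at most $L/(u\sigma)$. Thus, for all $u$ at once,
\begin{align}\label{zeta}
\min_k\chi_k\le\zeta\le Z_i:=\max_k\chi_k,\qquad\text{and}\qquad\zeta\ge\tfrac12\min_{k\ge L}\chi_k\ \text{ if }u\sigma\ge2L.
\end{align}
Chernoff's bound gives $\Prob(\chi_k\le x)\le(ex)^{k/2}$. Doob's inequality for the backward martingale $\chi_k$ gives $\E Z_i^L\le(2L)^L$. The same moment bound holds for the average $\bar Z_a$ of $Z_i$ over level $a$, and $\ell_a\le\bar Z_ax_a$.

\emph{Step 2: one level.} Let $Y_a=\sup_ux_a(1-\ell_a)$, and let $Y_a'$ be the same supremum restricted to $u\sigma\ge2L$ (zero if there is no such $u$). Suppose $Y_a>\lambda$, and choose a rational $u$ that witnesses this. After replacing $\Phi$ by $O\Phi$, the number $1-(\Pi_u)_{ii}$ becomes a nonnegative quadratic form in a uniform unit vector. Its mean is $1-\ell_a$ and its second moment is at most $3(1-\ell_a)^2$. By the Paley--Zygmund inequality, it exceeds half its mean with probability at least $1/12$. The same argument applies to $Y_a'$. Using \eqref{one} and \eqref{zeta} for $O\Phi$, we get
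\begin{align}\label{tails}
\Prob(Y_a>\lambda)\le12\,\Prob\big(\min_k\chi_k<2/\lambda\big)\le C\lambda^{-1/2},\qquad
\Prob(Y_a'>100)\le12\,\Prob\big(\min_{k\ge L}\chi_k<0.04\big)\le Ce^{-L}.
\end{align}

\emph{Step 3: all levels.} Put $i_0=\max\{1,d-2L\}$, $M_0=\sum_{i\ge i_0}\bar\nu_i$, $M_1=\sum_{i\ge d}\bar\nu_i$, and
\[\mathcal W=\{a:\ e^{-L}M_1\le m_a\le e^{2L^2}M_0\}.\]
At most $2L+1$ levels meet $\{i_0,\dots,d\}$. Any other level in $\mathcal W$ has either $m_a\le M_1$ or $m_a\ge\max\{\bar\nu_{i_0},e^{-L}M_1\}\ge e^{-2L}M_0$. The $m_a$ are distinct powers of $1+\epsilon$, so $|\mathcal W|\le CL^2/\epsilon=CL^8$. Let $Y=(L^9/\delta)^2$ and $Z=2eL$, and consider these events:
\begin{itemize}
\item[(i)] $\sigma\le e^L/M_1$ for all $u>0$;
\item[(ii)] $\sum_{i\ge i_0}\bar\nu_iZ_i\le e^LM_0$;
\item[(iii)] $\bar Z_a\le Z\max\{1,e^{-L}M_1/m_a\}^{1/L}$ for all $a$;
\item[(iv)] $Y_a\le e^L$ and $Y_a'\le100$ for all $a\le d$;
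\item[(v)] $Y_a\le Y$ for all $a\in\mathcal W$.
\end{itemize}
For (i), cut $\Phi$ into consecutive $d\times d$ blocks, discarding any remainder, and let $s_k$ be the least singular value of block $k$. Then $\Sigma\succeq(\sum_k\bar\nu_{kd}s_k^2)I$ and $\sum_k\bar\nu_{kd}\ge M_1/d$. The number $s_k^{-2}$ is at most the sum of the inverse squared distances from each row to the span of the others. Each distance is the modulus of a standard normal, so $\Prob(s_k^2\le x)\le d^{3/2}\sqrt x$. Take $x=2d^2e^{-L}$. By Markov's inequality, outside an event of probability $3d^{5/2}e^{-L/2}$, the blocks with $s_k^2>x$ carry at least half of $\sum_k\bar\nu_{kd}$. Then $\Sigma\succeq de^{-L}M_1I$, which implies (i).

By Markov's inequality, (ii) fails with probability at most $2Le^{-L}$, and (iii) fails with probability at most
\[e^{-L}\sum_a\min\{1,e^Lm_a/M_1\}\le e^{-L}(d+CL/\epsilon).\]
Here we used that fewer than $d$ levels have $m_a>M_1$. By \eqref{tails}, (iv) and (v) fail with probabilities at most $Cde^{-L/2}$ and $C\delta/L$. The five failure probabilities sum to at most $\delta/2$.

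On the intersection of the five events, we claim that
\begin{align}\label{two}
\ell_a\le Zx_a\max\{1,1/x_a\}^{1/L},\qquad x_a(1-\ell_a)\le Y\max\{1,x_a\}^{1/L}.
\end{align}
The first inequality follows from (i) and (iii). The second follows from (v) if $a\in\mathcal W$. If $m_a<e^{-L}M_1$, it holds because (i) gives $x_a\le1$. In the remaining case $m_a>e^{2L^2}M_0$, which forces $i_0=d-2L$ and $a\le d$. If $u\sigma\ge2L$, use $Y_a'\le100$. Otherwise \eqref{one} and (ii) give
\[1<d-u\sigma-(i_0-1)\le\sum_{i\ge i_0}(\Pi_u)_{ii}\le\sigma e^LM_0.\]
Thus $x_a\ge e^{L^2}$ and $Y_a\le e^L\le x_a^{1/L}$. This proves \eqref{two}.

Finally take $\tau=\sqrt{Y/Z}/\sigma$. Use the first inequality in \eqref{two} when $m_a\le\tau$, and the second otherwise. Since $Z\le Y\le e^L$, either one gives the bound $e\sqrt{YZ}\,w_a^{1-1/L}\le Tw_a^{1-1/L}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(a)]
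Let $r_0=L^{-39}\kappa^{-1/4}\delta^{1/2}$. In view of Lemma~\ref{sqrt}, it suffices to show that, with probability at least $1-\delta$,
\begin{align}\label{goal}
\det\big(sI+\Phi^TD(I-zP)\Phi\big)\ne0\quad\text{for all complex $s,z$ with }\operatorname{Re}s\ge0,\ |z|\le r_0/2.
\end{align}
Fix $\Phi$ in the event of Lemma~\ref{lev}. We prove \eqref{goal} for $O\Phi$ with probability at least $1-\delta/2$ over $O$.

\emph{Step 1: centering.} Write $D=\bar D(I+\Delta)$, where $\Delta$ is diagonal with entries in $[0,\epsilon]$. Then $D(I-zP)=\bar D(I-Q)$ with $Q=z(I+\Delta)P-\Delta$. For any $M$, write $\widetilde M=\bar D^{1/2}M\bar D^{-1/2}$. We work with $|z|<r_0$ and with $s$ in
\[\Omega=\{s:\ |s+\lambda|>\lambda/4\text{ for every eigenvalue $\lambda$ of }\Sigma\}.\]
There $\|Q\|_\infty\le3\epsilon$ and $\|\Pi_s\|\le4$. The determinant in \eqref{goal}, for $O\Phi$, equals $\det(sI+\Sigma)\det(I-O\Pi_sO^T\widetilde Q)$.

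For a matrix $H=\sum h_aE_a$ with $\|H\|\le5$, define
\begin{align*}
G_1&=Q(I-HQ)^{-1},&\Lambda&=\cE G_1,&G&=\widetilde G_1-\Lambda,\\
N_1&=\Pi_s-H,&N&=(I-N_1\Lambda)^{-1}N_1=N_1+N_1\Lambda N.
\end{align*}
We have $\|\Lambda\|\le\|G_1\|_\infty\le6\epsilon$, $\|N_1\|\le9$ and $\|N\|\le18$. The map
\[H\mapsto\cE\Pi_s+\cE(N_1\Lambda N)\]
preserves the ball $\|H\|\le5$ and has Lipschitz constant at most $C\epsilon$. Choose $H$ to be its fixed point. It is holomorphic in $(s,z)$, being a uniform limit of iterates. For this choice, both $N$ and $G$ are centered. Since $O$ commutes with $H$ and $\Lambda$,
\[I-O\Pi_sO^T\widetilde Q=O(I-N_1\Lambda)O^T\,(I-ONO^TG)\,(I-H\widetilde Q).\]
The outer factors are invertible. It remains to show that $F(s,z)=\det(I-ONO^TG)$ does not vanish.

\emph{Step 2: the size of $N$.} Let $s\in\Omega\setminus\{0\}$ and $u=|s|$. Every eigenvalue $\lambda$ of $\Sigma$ satisfies $u+\lambda\le9|s+\lambda|$. Hence
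\[\Pi_s\Pi_s^*\preceq81\Pi_u,\qquad(I-\Pi_s)(I-\Pi_s)^*\preceq81(I-\Pi_u).\]
Among multiples of $E_a$, the closest to $E_a\Pi_s$ in Frobenius norm is $E_a\cE\Pi_s$. Comparing it with $0$ and $E_a$ gives
\[\|E_a(\Pi_s-\cE\Pi_s)\|_F^2\le81n_a\min\{\ell_a(u),1-\ell_a(u)\}.\]
The fixed point equation gives $\|E_aN_1\|_F\le\|E_a(\Pi_s-\cE\Pi_s)\|_F+108\epsilon\|E_aN_1\|_F$. Also $\|E_aN\|_F\le2\|E_aN_1\|_F$ and $N^T=N$. So the assumption on $N$ in Lemma~\ref{haar} holds with
\[v_a=36^2\min\{\ell_a(u),1-\ell_a(u)\}\le C\min\{1,Tw_a^{1-1/L}\}.\]

\emph{Step 3: the size of $G$.} Entrywise, $|Q|\le\epsilon I+2r_0P$. Summing a geometric series gives
\begin{align}\label{series}
|G_1|\le2\epsilon I+\sum_{k\ge1}(20r_0)^kP^k.
\end{align}
Fix $a,b,k$ and put $\psi=2\kappa^km_b/m_a$. The block $(P^k)_{ab}$ has row sums at most $1$. Since $\nu^TP^k\le\kappa^k\nu^T$, its column sums are at most $\psi$. Therefore
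\[\|(P^k)_{ab}\|_F^2\le\min\{1,\psi\}\min\{n_a,\psi n_b\}\le\psi^{1/2+1/L}\sqrt{n_an_b}.\]
This inequality is the source of the fourth root. Passing to $\widetilde{P^k}$ multiplies the left side by $m_a/m_b$. Using $m_a/m_b\le1/(w_aw_b)$ and $\kappa^{1/L}\le e$, we get
\[\Big(\frac{v_av_b}{n_an_b}\Big)^{1/2}\big\|(\widetilde{P^k})_{ab}\big\|_F^2\le\sqrt{v_av_b}\,(2\kappa^k)^{1/2+1/L}\Big(\frac{m_a}{m_b}\Big)^{1/2-1/L}\le CT(e\sqrt\kappa)^k(w_aw_b)^{1/(2L)}.\]
Centering does not increase the Frobenius norm of a block, and $r_0\kappa^{1/4}\sqrt T=L^{-34}$. Thus \eqref{series} yields
\[g_{ab}\le2\epsilon\sqrt{v_a}\,\mathbf 1_{a=b}+CL^{-34}(w_aw_b)^{1/(4L)}.\]
Because the $m_a$ are distinct powers of $1+\epsilon$, we have $\sum_aw_a^{1/(8L)}\le CL/\epsilon$ and $\sum_av_a\le C(\log T)/\epsilon\le CL/\epsilon$. It follows that
\[\sum_ag_{aa}^2\le CL^{-5},\qquad\sum_{a\ne b}\sqrt{g_{ab}}\le CL^{-17}(L/\epsilon)^2=CL^{-3}.\]
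Lemma~\ref{haar} now gives $\E|F(s,z)-1|^{2L}\le2\cdot4^{-2L}$ for $s\in\Omega\setminus\{0\}$ and $|z|<r_0$.

\emph{Step 4: all $s$ and $z$.} Define $\Omega'$ like $\Omega$, with $\lambda/2$ in place of $\lambda/4$. It contains the closed right half-plane. The function $F$ is bounded and holomorphic in $s$ on $\Omega$, so it extends to infinity. By the maximum principle, it suffices to show that $|F-1|<1$ for $s\in\partial\Omega'$ and $|z|\le r_0/2$.

The boundary lies on the circles $|s+\lambda|=\lambda/2$. It is therefore covered by $Cd$ discs with centers $s_0\in\partial\Omega'$ and radii $|s_0|/20$. Since $|s_0|\le3|s_0+\lambda|$ for every eigenvalue $\lambda$, the doubled discs lie in $\Omega\setminus\{0\}$. By the sub-mean-value inequality in both variables, the expected supremum of $|F-1|^{2L}$ over one disc and $|z|\le r_0/2$ is at most $C4^{-2L}$. Markov's inequality bounds the total failure probability by $Cd\,4^{-2L}\le\delta/2$.
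\end{proof}

\begin{remark}
The proof also covers eligibility traces. For fixed $\lambda\in[0,1]$, the mean matrix of off-policy TD($\lambda$) with discount factor $z$ is obtained by replacing $zP$ with $(1-\lambda)\sum_{k\ge1}\lambda^{k-1}z^kP^k$. Then \eqref{series} holds with $21$ in place of $20$, so the same penalty makes this matrix stable with probability at least $1-\delta$.
\end{remark}

\section{About the Tightness of the Penalty}
Our example is the star of Baird \cite{baird}, in the two-action form of \cite{sb}, with some added states. Fix $\kappa>1$ and $1\le k\le d$. There is a hub $0$, there are spokes $1,\dots,k$, and there are extra states $k+1,\dots,d$. Let $\nu$ be the distribution proportional to $1$ at the hub, $(\kappa-1)/k$ at each spoke, and $d\kappa$ at each extra state.

The first action sends the hub and the spokes to the hub, and leaves each extra state in place. The target policy always takes this action, which defines $P$. The second action draws the next state from the distribution $(\kappa\nu^T-\nu^TP)/(\kappa-1)$, which is zero at the hub and positive elsewhere. The behavior policy takes the first action with probability $1/\kappa$. Its chain is irreducible and aperiodic with stationary distribution $\nu$. Both $\rho_{\max}$ and the coefficient \eqref{kappa} equal $\kappa$. The rewards are arbitrary.

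Since $n=d+1$, the range of $\Phi$ is a uniformly random hyperplane. We write it as $\omega^\perp$, where $\omega$ is a standard Gaussian vector. Put $M=D(I-zP)$.

\begin{proof}[Proof of Theorem~\ref{main}(b)]
Take $c_0=10^{-7}$. If $\kappa<401$, no $\eta\ge0$ satisfies the hypothesis, so assume $\kappa\ge401$. Choose $k=\lceil\delta\sqrt{\kappa-1}\rceil\le d$ and put $\beta=k/\sqrt{\kappa-1}$. Then $\delta\le\beta\le0.3$.

Cramer's rule, in an orthonormal basis containing $\omega/\|\omega\|$, gives
\[\det(\Phi^TM\Phi)=\det(\Phi^T\Phi)\,\det M\;\frac{\omega^TM^{-1}\omega}{\|\omega\|^2}.\]
Here $\det M>0$. Since $P^2=P$, we have $(1-z)M^{-1}=((1-z)I+zP)D^{-1}$. So $\det A$ has the sign of
\begin{align}\label{sign}
(1-z)\nu_0\,\omega^TM^{-1}\omega\le\omega_0^2-z\sqrt k\,|\omega_0|\,\xi+J,
\end{align}
where
\[\xi=-\frac{\operatorname{sign}\omega_0}{\sqrt k}\sum_{i=1}^k\omega_i,\qquad J=\frac{k}{\kappa-1}\sum_{i=1}^k\omega_i^2+\frac1{d\kappa}\sum_{i>k}\omega_i^2 .\]
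The pair $(\xi,J)$ is independent of $|\omega_0|$. The variable $\xi$ is standard normal, and $\E J\le2\beta^2$. Hence the event $\{\xi\ge0.01,\ J\le100\beta^2\}$ has probability greater than $0.4$. With $\varphi$ the standard normal density,
\[\beta^{-1}\,\Prob(\beta\le|\omega_0|\le100\beta)=2\int_1^{100}\varphi(\beta x)\,dx.\]
This decreases in $\beta$ and exceeds $2.5$ at $\beta=0.3$. So both events hold with probability greater than $\beta\ge\delta$.

When they hold, the right side of \eqref{sign}, divided by $\omega_0^2$, is at most
\[101-10^{-4}z\sqrt{(\kappa-1)/k}\le101-\tfrac12\,10^{-4}z\,\Psi(\kappa,\delta).\]
This is negative whenever $1+\eta\le c_0\gamma\Psi(\kappa,\delta)$. A real matrix with negative determinant has a negative eigenvalue.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(c)]
Take $k=d$ and $\kappa=d^2+1$, and let $x=-(\omega_1,\dots,\omega_d)^T/\omega_0$. For every $v\in\R^d$, the vector $V$ with value $x^Tv$ at the hub and values $v$ at the spokes lies in the range of $\Phi$. It satisfies
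\[\frac\kappa d\,V^TMV=\|v\|^2-z(\mathbf 1^Tv)(x^Tv)+\frac{1-z}{d}(x^Tv)^2.\]
Choose $v=\mathbf 1/\sqrt d+x/\|x\|$. Put $h=1+\mathbf 1^Tx/(\sqrt d\|x\|)$ and $y=\|x\|/\sqrt d$. The right side is then at most
\[2h-zd\,yh^2+y^2h^2.\]
As $d\to\infty$, $h$ tends to $1$ in probability, and $y$ converges in law to the reciprocal modulus of a standard normal. The hypothesis on $\eta$ says that $zd\to\infty$. Hence $V^TMV<0$ with probability tending to one.
\end{proof}

\begin{remark}
On this last family, take $1+\eta=\kappa^{1/3}$, and apply (a) with $\delta=1/\log d$. With probability tending to one, the algorithm converges although $A$ is not positive definite.
\end{remark}

\section{Conclusions and Future Work}
We have determined, up to a polylogarithmic factor, how far the penalty of \cite{dkb} can be lowered for Gaussian features. At a fixed confidence level, $1+\eta$ can be reduced to the fourth root of the mismatch coefficient and no further. As the permitted failure probability $\delta$ decreases, it must grow like $\delta^{-1/2}$ until it meets the square-root bound for arbitrary features.

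We have not optimized the constants or the power of the logarithm, so the upper bound identifies exponents and is not a numerical tuning rule. We do not know whether the logarithm can be removed. The correct order for $d<\delta\sqrt\kappa$ is also left open. Finally, the proof uses rotation invariance, and it would be useful to extend it to sparse or binary random features.

\begin{thebibliography}{99}
\bibitem{tvr} J. N. Tsitsiklis and B. Van Roy, ``An analysis of temporal-difference learning with function approximation,'' \emph{IEEE Trans. Automat. Control}, vol. 42, 1997.
\bibitem{baird} L. Baird, ``Residual algorithms: Reinforcement learning with function approximation,'' in \emph{ICML}, 1995.
\bibitem{sb} R. S. Sutton and A. G. Barto, \emph{Reinforcement Learning: An Introduction}, 2nd ed. MIT Press, 2018.
\bibitem{gtd} R. S. Sutton \emph{et al.}, ``Fast gradient-descent methods for temporal-difference learning with linear function approximation,'' in \emph{ICML}, 2009.
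\bibitem{etd} R. S. Sutton, A. R. Mahmood, and M. White, ``An emphatic approach to the problem of off-policy temporal-difference learning,'' \emph{JMLR}, vol. 17, 2016.
\bibitem{dkb} R. B. Diddigi, C. Kamanchi, and S. Bhatnagar, ``A convergent off-policy temporal difference algorithm,'' arXiv:1911.05697, 2019.
\bibitem{wfk} R. Wang, D. P. Foster, and S. M. Kakade, ``What are the statistical limits of offline RL with linear function approximation?'' in \emph{ICLR}, 2021.
\bibitem{perdomo} J. C. Perdomo, A. Krishnamurthy, P. Bartlett, and S. Kakade, ``A complete characterization of linear estimators for offline policy evaluation,'' arXiv:2203.04236, 2022.
\bibitem{overmars} M. Overmars, J. Goseling, and R. Boucherie, ``Convergence of off-policy TD(0) with linear function approximation for reversible Markov chains,'' arXiv:2510.25514, 2025.
\bibitem{ghosh} D. Ghosh and M. G. Bellemare, ``Representations for stable off-policy reinforcement learning,'' in \emph{ICML}, 2020.
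\bibitem{manek} G. Manek and J. Z. Kolter, ``The pitfalls of regularization in off-policy TD learning,'' in \emph{NeurIPS}, 2022.
\bibitem{lstdrp} M. Ghavamzadeh, A. Lazaric, O.-A. Maillard, and R. Munos, ``LSTD with random projections,'' in \emph{NeurIPS}, 2010.
\bibitem{brellmann} D. Brellmann, E. Berthier, D. Filliat, and G. Frehse, ``On double descent in reinforcement learning with LSTD and random features,'' in \emph{ICLR}, 2024.
\bibitem{schmitt} S. Schmitt, J. Shawe-Taylor, and H. van Hasselt, ``Chaining value functions for off-policy learning,'' arXiv:2201.06468, 2022.
\bibitem{hl} U. Haagerup and F. Larsen, ``Brown's spectral distribution measure for $R$-diagonal elements in finite von Neumann algebras,'' \emph{J. Funct. Anal.}, vol. 176, 2000.
\bibitem{bcg} C. Bordenave, D. Chafa\"{\i}, and D. Garc\'{\i}a-Zelada, ``Convergence of the spectral radius of a random matrix through its characteristic polynomial,'' arXiv:2012.05602, 2020.
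\bibitem{mr} S. Mohanty and A. Rajaraman, ``Eigenvalue bounds for random matrices via zerofreeness,'' arXiv:2509.25471, 2025.
\bibitem{bg} F. Benaych-Georges, ``Exponential bounds for the support convergence in the single ring theorem,'' arXiv:1409.3864, 2014.
\bibitem{biane} P. Biane, ``Processes with free increments,'' \emph{Math. Z.}, vol. 227, 1998.
\bibitem{cm} B. Collins and S. Matsumoto, ``On some properties of orthogonal Weingarten functions,'' arXiv:0903.5143, 2009.
\bibitem{zj} P. Zinn-Justin, ``Jucys--Murphy elements and Weingarten matrices,'' arXiv:0907.2719, 2009, Section 3.
\end{thebibliography}
\end{document}
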